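\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Dykstra's algorithm: Sharp rates for level sets]{Sharp convergence rates for the distributed Dykstra's algorithm with level sets of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68W15, 65K05, 90C25, 90C30}
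\keywords{Dykstra's algorithm, distributed optimization, outer approximation}

\begin{abstract}
Pang proved that the dual gap of the distributed Dykstra's algorithm is $O(1/n^{1/3})$ after $n$ cycles when some sets are level sets accessed through subgradients and the dual iterates are bounded. We prove the sharp rate $O(1/n)$ for the same algorithm under weaker hypotheses. Boundedness need not be assumed under Slater's condition, or after a simple damping of the algorithm. It cannot be dropped in general: without it, no positive exponent is valid for all instances. For smooth data we prove linear convergence.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Given a point $\bar x$ in a finite dimensional Hilbert space $X$ and finitely many convex functions $g_i:X\to\R$, $i\in V$, the best approximation problem is
\begin{equation}\label{eq:BAP}
\min_{x\in X}\ \tfrac12\|x-\bar x\|^2+\sum_{i\in V}\delta_{C_i}(x),\qquad C_i:=\{x:g_i(x)\le0\}.
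\end{equation}
Dykstra's algorithm \cite{Dyk83,BD86} solves \eqref{eq:BAP} by projecting onto one set at a time, and amounts to maximizing the dual function block by block \cite{Han88}. When only values and subgradients of $g_i$ are available, one projects instead onto halfspaces containing $C_i$ \cite{Com00,BCRZ03}.

Pang \cite{Pan19,Pan18a} developed Dykstra's algorithm into a decentralized method for time-varying networks. In \cite{Pan18b} he bounded its dual gap by $O(1/n)$ when every function is proximable or smooth, and by $O(1/n^{1/3})$ when some nonsmooth functions are accessed through subgradients. The main result of \cite{Pan18c}, Theorem 4.2 there, extends the $O(1/n^{1/3})$ bound to level sets. It assumes that a dual solution exists, that the dual iterates are bounded, that each $g_i$ takes a negative value, and that the updates obey ordering rules. To our knowledge this is the best rate known in that setting. The experiments in \cite{Pan18c} show $O(1/n)$ convergence for nonsmooth $g_i$ and linear convergence for smooth $g_i$, and both observations were left unexplained.

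Two neighboring lines of work should be mentioned. First, the subgradient steps of the algorithm resemble null steps of a bundle method \cite{DG23}, and such steps are dual to conditional gradient steps \cite{Bac15,Lia24}. Deterministic block conditional gradient methods have $O(1/n)$ rates on compact domains \cite{BPS15,BHPW24}, whereas the dual variables of sets and edges range over unbounded cones. Second, for exact projections, rates beyond the polyhedral case are obtained in \cite{Pan18d,WP23} under regularity conditions on the intersection, and sharp contraction factors are derived in \cite{Par26}.

\subsection{Contributions of this paper}

Let $h_n$ be the dual gap at the start of cycle $n$.
\begin{enumerate}
\item Our main result, Theorem \ref{thm:main}, gives $h_n=O(1/n)$ with an explicit constant. It applies whenever \cite[Theorem 4.2]{Pan18c} does, it allows any order of updates within a cycle, and its rate is attained (Example \ref{exa:sharp}). Under Slater's condition, no hypothesis on the iterates is needed (Corollary \ref{cor:main}).
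\item Section \ref{sec:unbdd} assumes only that Lagrange multipliers exist and that nodes and edges are updated in separate steps. The rate is then always polynomial, but its exponent can be arbitrarily small, even for a polyhedral problem in $\R^3$. A damped version of the algorithm restores $O(1/n)$.
\item In the same setting, if the data have gradients that are H\"older continuous with exponent $\nu$, the undamped algorithm has the sharp rate $O(n^{-(1+\nu)/(1-\nu)})$ for $0<\nu<1$ and converges linearly for $\nu=1$ (Theorem \ref{thm:smooth}). Neither strict complementarity nor uniqueness of multipliers is required.
\end{enumerate}

As in \cite{BT13,Pan18c}, we bound the gap by the progress made in one cycle. The proof in \cite{Pan18c} passes through the distance to an exact projection, which is controlled only by the square root of the step length. We never form that projection. We compare the affine minorants held by the nodes with optimal ones, and the resulting error is linear in the step length.

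\subsection{Notation}

All spaces are finite dimensional Hilbert spaces. We write $\delta_C$, $P_C$ and $d(\cdot,C)$ for the indicator function of, projection onto, and distance to a set $C$. The conjugate of $f$ is $f^*$, and $\prox_f(u)$ is the minimizer of $f+\frac12\|\cdot-u\|^2$.

\section{The case of one set}

We begin with the update made at a single node. Let $g:X\to\R$ be convex. In the \emph{set case}, $f=\delta_C$ with $C=\{g\le0\}\ne\emptyset$. We treat the \emph{function case} $f=g$ at the same time. A \emph{model} of $f$ is a closed proper convex function $m\le f$, required to be an indicator function in the set case.

Given a model $m$, a query point $q$ and $s\in\partial g(q)$, define
\begin{equation}\label{eq:enlarge}
\tilde g:=g(q)+\ip{s}{\cdot-q},\qquad
\tilde m:=\begin{cases}\max\{m,\delta_{\{\tilde g\le0\}}\}&\text{(set case)},\\ \max\{m,\tilde g\}&\text{(function case)}.\end{cases}
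\end{equation}
Given further a point $y$ and $z^+\in\partial\tilde m(y)$, define
\begin{equation}\label{eq:aggregate}
\ell^+:=\tilde m(y)+\ip{z^+}{\cdot-y},\qquad
m^+:=\begin{cases}\delta_{\{\ell^+\le0\}}&\text{(set case)},\\ \ell^+&\text{(function case)}.\end{cases}
\end{equation}

\begin{alg}[Cut step]\label{alg:cut}
The input is $(x,z,m)$, where $x,z\in X$ and $m$ is a model.
\begin{enumerate}
\item Form $\tilde m$ by \eqref{eq:enlarge} with $q=x$.
\item Set $y=\prox_{\tilde m}(x+z)$ and $z^+=x+z-y$.
\item Form $m^+$ by \eqref{eq:aggregate} and return $(y,z^+,m^+)$.
\end{enumerate}
\end{alg}

This is \cite[Algorithm 3.5]{Pan18c}, with the new model as specified in its line 5. For one set, $x+z=\bar x$ throughout, and repeating the step gives a method of Haugazeau's type \cite{Hau68}.

In the function case, part (2) below is the usual null step estimate for bundle methods; see \cite{DG23}. In the set case it holds for every $\lambda\ge0$, which will let us insert an optimal multiplier that the algorithm does not know.

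\begin{lem}\label{lem:cut}
Assume \eqref{eq:enlarge} and \eqref{eq:aggregate}. Let $\lambda\ge0$ in the set case and $\lambda=1$ in the function case.
\begin{enumerate}
\item $m^+$ is a model, and $(m^+)^*(z^+)=\tilde m^*(z^+)=\ip{z^+}{y}-\ell^+(y)$.
\item $\lambda g(y)-\ell^+(y)\le\lambda[g(y)-\tilde g(y)]$. If $g$ is $L$-Lipschitz on an open set containing $q$ and $y$, the right side is at most $2\lambda L\|y-q\|$.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases $\ell^+\le m^+\le\tilde m\le f$. The conjugates of $\ell^+$ and $\tilde m$ both equal $\ip{z^+}{y}-\tilde m(y)$ at $z^+$, which gives (1). In the function case, $\ell^+(y)=\tilde m(y)\ge\tilde g(y)$. In the set case $\tilde m(y)$ is finite, so $\ell^+(y)=0\ge\lambda\tilde g(y)$. Finally, $g(y)-g(q)\le L\|y-q\|$ and $\|s\|\le L$.
\end{proof}

We shall use a standard fact on recurrences; compare \cite{BT13}.

\begin{lem}\label{lem:recur}
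Let $\theta,r>0$, and let $a_n\ge0$ satisfy $a_n\ge a_{n+1}+\theta a_{n+1}^{1+r}$ for $n\ge1$. Then $a_n=O(n^{-1/r})$. If $r=1$ and $a_1\le2/\theta$, then $a_n\le2/(\theta n)$.
\end{lem}

\begin{proof}
If $a_{n+1}>0$, then $a_{n+1}^{-r}-a_n^{-r}\ge\phi(a_{n+1}^r)$, where $\phi(t)=[1-(1+\theta t)^{-r}]/t$. The function $\phi$ has a positive lower bound on $(0,a_1^r]$, which proves the first claim. The second follows by induction: with $M=2/\theta$, the inequality $a_{n+1}>M/(n+1)$ would give $a_n>M(n+3)/(n+1)^2\ge M/n$.
\end{proof}

That Haugazeau's method can be as slow as $1/n$ is known \cite[Section 7]{Pan15}. Here is a short instance in the present setting.

\begin{example}\label{exa:sharp}
Let $g(\xi)=\max\{\xi_1,\xi_2\}$ on $\R^2$ and $\bar x=(1,1)$, so that $P_C(\bar x)=0$. Suppose that $x=(t,0)$ with $0<t<1$, that $z=\bar x-x$, and that $m$ is the indicator of $\{\xi:\ip{z}{\xi-x}\le0\}$. The new cut is $\xi_1\le0$. Put $t^+=t(1-t)$. The point $y=(0,t^+)$ lies on the boundaries of both halfspaces, and
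\[
\bar x-y=(1-t^+)z+[1-(1-t^+)(1-t)](1,0)
\]
is a nonnegative combination of their normals. So the cut step returns $y$, and the situation repeats with the coordinates exchanged. The resulting sequence satisfies $1/t_{n+1}-1/t_n=1/(1-t_n)\to1$. The gap is $h_n=\frac12\|\bar x\|^2-\frac12\|\bar x-x^n\|^2=t_n-t_n^2/2$, and hence $nh_n\to1$.
\end{example}

\section{Preliminaries on the distributed algorithm}

The setting and algorithm of this section come from \cite{Pan18c}, and Lemma \ref{lem:descent} is essentially contained in \cite{Pan18a,Pan18b}.

Let $V$ and $\bar E$ be finite sets of \emph{nodes} and \emph{edges}. Let $\X=\prod_{i\in V}X_i$, and write $x_i$ for the $i$th component of $x\in\X$. Each $\alpha\in\bar E$ has a linear subspace $H_\alpha\subset\X$, and $D:=\bigcap_{\alpha\in\bar E}H_\alpha$. For closed proper convex functions $f_i$ on $X_i$, consider
\begin{equation}\label{eq:P}
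\min_{x\in D}\ \tfrac12\|x-\bar x\|^2+\sum_{i\in V}f_i(x_i).
\end{equation}
We assume that \eqref{eq:P} is feasible, and denote its minimizer by $x^*$ and its value by $P^*$. The motivating case is a connected graph with $X_i=X$ and $H_{(i,j)}=\{x:x_i=x_j\}$. There are three kinds of nodes:
\begin{itemize}
\item For $i\in V_0$, $f_i$ is proximable. (This is $V_1\cup V_2\cup V_3$ in \cite{Pan18c}.)
\item For $i\in V_4$, $f_i=g_i$, where $g_i:X_i\to\R$ is convex.
\item For $i\in V_5$, $f_i=\delta_{\{g_i\le0\}}$, where $g_i:X_i\to\R$ is convex.
\end{itemize}

A \emph{state} consists of $z\in\X$, $v\in D^\perp$ and functions $m_i$ with $m_i^*(z_i)<\infty$. Here $m_i=f_i$ for $i\in V_0$, and $m_i$ is a model of $f_i$ otherwise. The primal point, dual value and gap of a state are
\[
x:=\bar x-z-v,\qquad F:=\tfrac12\|\bar x\|^2-\tfrac12\|x\|^2-\sum_{i\in V}m_i^*(z_i),\qquad h:=P^*-F.
\]

\begin{alg}[Distributed Dykstra's algorithm]\label{alg:main}
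Fix an integer $\bar w\ge1$ and an initial state. In cycle $n=1,2,\dots$, choose $\bar E_n\subset\bar E$ with $\bigcap_{\alpha\in\bar E_n}H_\alpha=D$, and write $v=\sum_{\alpha\in\bar E_n}v_\alpha$ with $v_\alpha\in H_\alpha^\perp$. Then, for $w=1,\dots,\bar w$, choose $S_{n,w}\subset V\cup\bar E_n$ and proceed as follows.
\begin{enumerate}
\item If $S_{n,w}\subset V_4\cup V_5$, apply Algorithm \ref{alg:cut} to $(x_i,z_i,m_i)$ for each $i\in S_{n,w}$.
\item Otherwise make a \emph{block step}: with the models fixed, maximize $F$ over the variables $z_i\in X_i$ and $v_\alpha\in H_\alpha^\perp$ indexed by $S_{n,w}$.
\end{enumerate}
\end{alg}

As in \cite{Pan18c}, the maxima in the block steps are taken to be attained. The following is assumed throughout.

\begin{assumption}\label{ass:cover}
In every cycle, $\bigcup_wS_{n,w}=V\cup\bar E_n$, and each node in $V_4\cup V_5$ makes at least one cut step.
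\end{assumption}

A run considered in \cite[Theorem 4.2]{Pan18c} is of this form from its second cycle on. The ordering rules in \cite[Assumption 3.8]{Pan18c} require in addition that all nodes in $V_4\cup V_5$ cut simultaneously at the start of a cycle, and that each cut be made at a solution of the current local subproblem. We need neither rule.

Let $x^n,z^n,h_n$ be the values at the start of cycle $n$. Let $x^{n,w}$ be the primal point after step $w$, with $x^{n,0}=x^n$, and put
\[
\sigma_n:=\Big(\sum_{w=1}^{\bar w}\|x^{n,w}-x^{n,w-1}\|^2\Big)^{1/2}.
\]
Every state determines affine minorants and errors
\begin{equation}\label{eq:ell}
\ell_i:=\ip{z_i}{\cdot}-m_i^*(z_i)\le f_i,\qquad e_i:=f_i(x_i^*)-\ell_i(x_i^*)\ge0.
\end{equation}

\begin{lem}\label{lem:descent}
Every state satisfies
\begin{equation}\label{eq:gap}
h=\tfrac12\|x-x^*\|^2+\sum_{i\in V}e_i.
\end{equation}
A step from $x$ to $x^+$ reduces $h$ by at least $\frac12\|x^+-x\|^2$. In particular,
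\begin{equation}\label{eq:descent}
\sigma_n^2\le2(h_n-h_{n+1})\qquad\text{and}\qquad\|x^{n,w}-x^*\|\le\sqrt{2h_n}.
\end{equation}
\end{lem}

\begin{proof}
Identity \eqref{eq:gap} follows by expanding the squares and using $\ip{z}{x^*}=\ip{\bar x-x}{x^*}$. Consider a step with index set $S$, and put $\tilde m_i=m_i^+=m_i$ if it is a block step. The optimality conditions give $x_i^+\in\partial\tilde m_i^*(z_i^+)$ for nodes $i\in S$, and $x^+\in H_\alpha$ for edges $\alpha\in S$. By $m_i\le\tilde m_i$ and Lemma \ref{lem:cut}(1),
\[
m_i^*(z_i)\ge\tilde m_i^*(z_i)\ge(m_i^+)^*(z_i^+)+\ip{x_i^+}{z_i-z_i^+}\qquad(i\in S\cap V).
\]
Summing, and using $\ip{x^+}{v-v^+}=0$, we get
\[
h-h^+\ge\tfrac12\|x\|^2-\tfrac12\|x^+\|^2+\ip{x^+}{x^+-x}=\tfrac12\|x^+-x\|^2.\qedhere
\]
\end{proof}

The function $\max_{\alpha\in\bar E_n}d(\cdot,H_\alpha)$, taken to be $0$ if $\bar E_n=\emptyset$, is a norm on $\X/D$. Since $\bar E$ has finitely many subsets, there is $\kappa\ge0$, depending only on the subspaces, with $d(\cdot,D)\le\kappa\max_{\alpha\in\bar E_n}d(\cdot,H_\alpha)$ for all $n$. Set
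\[
A:=(1+\kappa)\sqrt{\bar w}.
\]

\begin{lem}\label{lem:close}
Let $y\in\X$ be such that each $y_i$ is a value taken by $x_i$ during cycle $n$. Then $d(x^{n+1},D)\le A\sigma_n$ and $\|y-P_Dx^{n+1}\|\le A\sigma_n$.
\end{lem}

\begin{proof}
Each $H_\alpha$ with $\alpha\in\bar E_n$ contains some $x^{n,w}$, and $\|x^{n,w}-x^{n+1}\|\le\sqrt{\bar w}\sigma_n$. Thus $d(x^{n+1},D)\le\kappa\sqrt{\bar w}\sigma_n$. Also $\|y_i-x_i^{n+1}\|^2\le\bar w\sum_w\|x_i^{n,w}-x_i^{n,w-1}\|^2$, and summing over $i$ gives $\|y-x^{n+1}\|\le\sqrt{\bar w}\sigma_n$.
\end{proof}

\begin{defn}
Let
\[
Z^*:=\{z^*\in\X:\ \bar x-x^*-z^*\in D^\perp,\ z_i^*\in\partial f_i(x_i^*)\text{ for all }i\in V\}.
\]
We call $(z^*,\lambda)$ a \emph{KKT pair} if $z^*\in Z^*$, $\lambda_i=1$ for $i\in V_4$, and
\[
\lambda_i\ge0,\qquad\lambda_ig_i(x_i^*)=0,\qquad z_i^*\in\lambda_i\partial g_i(x_i^*)\qquad\text{for }i\in V_5.
\]
The set of all $z^*$ that form a KKT pair with a given $\lambda$ is denoted by $Z^*_\lambda$.
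\end{defn}

The dual of \eqref{eq:P} is the maximization of $F$ with $m_i=f_i$ for all $i$. Its optimality conditions are $x\in D$ and $z_i\in\partial f_i(x_i)$, which force $x=x^*$. So a dual solution exists exactly when $Z^*\ne\emptyset$. Its value is then $P^*$ by \eqref{eq:gap}, and $h_n$ is the quantity called $h^n$ in \cite{Pan18c}.

If $\inf g_i<0$, the normal cone of $\{g_i\le0\}$ at $x_i^*$ is $\R_+\partial g_i(x_i^*)$ when $g_i(x_i^*)=0$ \cite[Corollary 23.7.1]{Roc70}, and is $\{0\}$ otherwise. Hence
\begin{equation}\label{eq:KKT}
\text{if $\inf g_i<0$ for all $i\in V_5$, then each $z^*\in Z^*$ belongs to a KKT pair.}
\end{equation}

\section{Proof of the $O(1/n)$ rate}

Given a KKT pair, let $\hat\ell_i:=f_i(x_i^*)+\ip{z_i^*}{\cdot-x_i^*}$. The subgradient inequality gives
\begin{equation}\label{eq:ellhat}
\hat\ell_i\le f_i\quad(i\in V_0),\qquad\hat\ell_i\le\lambda_ig_i\quad(i\in V_4\cup V_5).
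\end{equation}

\begin{lem}\label{lem:compare}
For every state, every KKT pair and every $y\in\X$,
\[
h\le\tfrac12d(x,D)^2+\ip{z-z^*}{y-P_Dx}+\sum_{i\in V}[\hat\ell_i(y_i)-\ell_i(y_i)].
\]
\end{lem}

\begin{proof}
The function $\hat\ell_i-\ell_i$ is affine with slope $z_i^*-z_i$, and equals $e_i$ at $x_i^*$. Therefore
\[
\sum_ie_i=\sum_i[\hat\ell_i(y_i)-\ell_i(y_i)]+\ip{z-z^*}{y-P_Dx}+\ip{z-z^*}{P_Dx-x^*}.
\]
Since $P_D(z-z^*)=x^*-P_Dx$, the last term is $-\|P_Dx-x^*\|^2$. Insert this in \eqref{eq:gap} and use $\|x-x^*\|^2=d(x,D)^2+\|P_Dx-x^*\|^2$.
\end{proof}

\begin{lem}\label{lem:cycle}
Fix $n$. For $i\in V_4\cup V_5$, let $q_i$, $\tilde g_i$ and $y_i$ be the query point, linearization and output point of the last cut step at $i$ in cycle $n$. Then $\sum_{i\in V_4\cup V_5}\|y_i-q_i\|^2\le\sigma_n^2$, and every KKT pair satisfies
\[
h_{n+1}\le\tfrac12d(x^{n+1},D)^2+A\|z^{n+1}-z^*\|\sigma_n+\sum_{i\in V_4\cup V_5}\lambda_i[g_i(y_i)-\tilde g_i(y_i)].
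\]
\end{lem}

\begin{proof}
The vector $y_i-q_i$ is the $i$th component of some $x^{n,w}-x^{n,w-1}$, which proves the first claim. Let $\ell_i$ refer to the state at the end of the cycle.

For $i\in V_0$, let $y_i$ be the value of $x_i$ just after the last step involving $i$. Then $z_i^{n+1}\in\partial f_i(y_i)$, so $\ell_i(y_i)=f_i(y_i)\ge\hat\ell_i(y_i)$.

For $i\in V_4\cup V_5$, let $z_i^+$ and $\ell_i^+$ come from the last cut step. By Lemma \ref{lem:cut}(1), $\ell_i^+$ is the minorant \eqref{eq:ell} just after that step. We claim that $\ell_i(y_i)=\ell_i^+(y_i)$, whatever block steps follow. If $i\in V_4$, the model is affine, so block steps cannot change $z_i$. If $i\in V_5$, the model is the indicator of $\{\xi:\ip{z_i^+}{\xi-y_i}\le0\}$. Its conjugate equals $\ip{\cdot}{y_i}$ on its domain $\R_+z_i^+$, so $\ell_i(y_i)=0=\ell_i^+(y_i)$. This proves the claim. By \eqref{eq:ellhat} and Lemma \ref{lem:cut}(2),
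\[
\hat\ell_i(y_i)-\ell_i(y_i)\le\lambda_i[g_i(y_i)-\tilde g_i(y_i)].
\]
Now apply Lemmas \ref{lem:compare} and \ref{lem:close} to $y=(y_i)_{i\in V}$.
\end{proof}

A finite convex function is Lipschitz on bounded sets. Let $L_i$ be a Lipschitz constant of $g_i$ on a neighborhood of the closed ball with center $x_i^*$ and radius $\sqrt{2h_1}$, and put
\begin{equation}\label{eq:Lambda}
\Lambda:=\Big(\sum_{i\in V_4\cup V_5}\lambda_i^2L_i^2\Big)^{1/2}.
\end{equation}

\begin{thm}[Main theorem]\label{thm:main}
Consider Algorithm \ref{alg:main} under Assumption \ref{ass:cover}. Suppose that, for some $\lambda$, the set $Z_\lambda^*$ is nonempty and $R:=\sup_nd(z^n,Z_\lambda^*)$ is finite. Then for all $n\ge1$,
\[
\tfrac12\|x^n-x^*\|^2\le h_n\le\frac{4K^2}{n},\qquad\text{where }K:=A\big(R+\sqrt{h_1/2}\big)+2\Lambda.
\]
\end{thm}

\begin{proof}
We may assume $h_1>0$. By \eqref{eq:descent}, the points $q_i$ and $y_i$ of Lemma \ref{lem:cycle} lie within $\sqrt{2h_1}$ of $x_i^*$. Lemma \ref{lem:cut}(2) and the Cauchy--Schwarz inequality therefore bound the last sum in Lemma \ref{lem:cycle} by $2\Lambda\sigma_n$. Moreover, $d(x^{n+1},D)$ is at most $\sqrt{2h_1}$ by \eqref{eq:descent} and at most $A\sigma_n$ by Lemma \ref{lem:close}. So every KKT pair satisfies
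\begin{equation}\label{eq:key}
h_{n+1}\le\Big[A\big(\|z^{n+1}-z^*\|+\sqrt{h_1/2}\big)+2\Lambda\Big]\sigma_n.
\end{equation}
Up to this point we have not used $R<\infty$. Taking the infimum over $z^*\in Z_\lambda^*$ gives $h_{n+1}\le K\sigma_n$, and then \eqref{eq:descent} yields
\[
h_n\ge h_{n+1}+\frac{h_{n+1}^2}{2K^2}.
\]
Since $h_1\le4K^2$, Lemma \ref{lem:recur} completes the proof.
\end{proof}

Case (1) of the next result contains the hypotheses of \cite[Theorem 4.2]{Pan18c}. In case (2) we use the fact that dual level sets are bounded modulo a subspace; a related description of the dual solution set is in \cite[Proposition 3.3]{WP23}.

\begin{cor}\label{cor:main}
We have $h_n=O(1/n)$ in each of the following cases.
\begin{enumerate}
\item A dual solution exists, $\{z^n\}$ is bounded, and $\inf g_i<0$ for all $i\in V_5$.
\item (Slater's condition) Some $\hat x\in D$ satisfies $\hat x_i\in\ri\dom f_i$ for all $i\in V_0$ and $g_i(\hat x_i)<0$ for all $i\in V_5$.
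\end{enumerate}
In neither case can the rate be improved to $o(1/n)$.
\end{cor}

\begin{proof}
Case (1) follows from \eqref{eq:KKT} and Theorem \ref{thm:main}.

In case (2), let $f(x)=\sum_if_i(x_i)$. Then $\hat x\in D\cap\ri\dom f$, so $\partial(f+\delta_D)(x^*)=\partial f(x^*)+D^\perp$ by \cite[Theorem 23.8]{Roc70}. Thus $Z^*\neq\emptyset$, and \eqref{eq:KKT} gives a KKT pair $(z^*,\lambda)$. Let $N=\prod_i(\aff\dom f_i-\hat x_i)^\perp$. Adding an element of $N$ to a subgradient of $f$ gives a subgradient, and does not change the components in $V_4\cup V_5$. Hence
\[
z^*+(N\cap D^\perp)\subset Z_\lambda^*.
\]

Choose $r>0$ and $M$ with $f(\hat x+u)\le M$ for all $u\in N^\perp$ of norm at most $r$. For any state in the run, $\ell(\xi):=\sum_i\ell_i(\xi_i)$ is a minorant of $f$ with slope $z$, so $\ell(\hat x)+r\,d(z,N)\le M$. By \eqref{eq:gap},
\[
\ell(\hat x)=\ell(x^*)+\ip{z}{\hat x-x^*}\ge f(x^*)-h_1+\ip{\bar x-x}{\hat x-x^*}.
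\]
The primal iterates are bounded, so $d(z^n,N)$ is bounded, and so is $d(z^n,D^\perp)\le\|\bar x-x^n\|$. As $d(\cdot,N)+d(\cdot,D^\perp)$ is a norm on $\X/(N\cap D^\perp)$, the distances $d(z^n,N\cap D^\perp)$ are bounded. Thus $R<\infty$.

Example \ref{exa:sharp}, with $\bar E=\emptyset$ and $\bar w=1$, belongs to both cases.
\end{proof}

\section{Unbounded dual iterates}\label{sec:unbdd}

We now ask what follows from the mere existence of a KKT pair. Call the schedule \emph{unmixed} if every $S_{n,w}$ consists only of nodes or only of edges. An edge step then leaves $z$ unchanged and a node step leaves $x+z$ unchanged, so
\begin{equation}\label{eq:unmixed}
\|z^{n+1}-z^n\|\le\sqrt{\bar w}\,\sigma_n.
\end{equation}

\subsection{A polynomial rate}

\begin{thm}\label{thm:poly}
If a KKT pair exists and the schedule is unmixed, then $h_n=O(n^{-1/(1+8\omega)})$, where $\omega:=(1+\kappa)\bar w$.
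\end{thm}

\begin{proof}
Assume $h_1>0$, and put
\[
K_1:=A\big(\|z^1-z^*\|+\sqrt{h_1/2}\big)+2\Lambda+\omega\sqrt{2h_1},\qquad K_{n+1}:=K_n+\omega\sigma_n.
\]
By \eqref{eq:key} and \eqref{eq:unmixed}, $h_{n+1}\le K_{n+1}\sigma_n$. Since $\sigma_n\le\sqrt{2h_1}$, we also have $K_{n+1}\le2K_n$. Therefore
\[
h_n\ge h_{n+1}+\tfrac12\sigma_n^2\ge h_{n+1}\Big(1+\frac{\sigma_n}{4K_n}\Big).
\]
Bernoulli's inequality gives $h_n^{4\omega}\ge h_{n+1}^{4\omega}K_{n+1}/K_n$. So $K_nh_n^{4\omega}\le B:=K_1h_1^{4\omega}$ for all $n$, and $h_{n+1}^{1+4\omega}\le B\sigma_n$. By \eqref{eq:descent}, $h_n\ge h_{n+1}+h_{n+1}^{2+8\omega}/(2B^2)$, and Lemma \ref{lem:recur} applies.
\end{proof}

\subsection{The exponent can be arbitrarily small}

\begin{thm}\label{thm:slow}
For each $\gamma>0$ there are an instance of \eqref{eq:P}, an initial state, and an unmixed schedule that is the same in every cycle, such that $\inf_nn^\gamma h_n>0$. In this instance $\X=\R^3$, $V=V_5$ is a single node, $g$ is polyhedral with $\inf g<0$, the $H_\alpha$ are lines, and a KKT pair exists.
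\end{thm}

\begin{proof}
A block step on a single edge $\alpha$ replaces $x$ by $P_{H_\alpha}x$. If $0<\|u'\|<\|u\|$, then some finite product of projections onto lines through $0$ maps $u$ to $u'$. Indeed, turning through an angle $\varphi$ by $j$ equally spaced projections multiplies the norm by $\cos^j(\varphi/j)$, which tends to $1$. Projecting onto a tilted line and back then shrinks the norm by any desired factor. (This is a well-known device; see, e.g., \cite{KM14}.)

Fix an integer $k\ge100$ and let $\eta=k^{-1/2}$. Choose such products $T_1,T_2,T_3$ with
\begin{align*}
T_1(1,0,0)&=(\eta,0,1-\eta^2),\\
T_2(0,0,1-\eta^2)&=(1-2\eta^2,\eta^2,0),\\
T_3(1,0,0)&=(1-\eta^4,\eta^2,0).
\end{align*}
In each line the norm strictly decreases. Let the $H_\alpha$ be the lines used, together with the third coordinate axis, and let $g(\xi)=\max\{\xi_1,k\xi_2\}$. Then $D=\{0\}$, $x^*=0$, and $(0,0)$ is a KKT pair for any $\bar x$.

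At all times we will have $z=(\zeta_1,\zeta_2,0)$ with $\zeta_1,\zeta_2>0$, and the model will be the indicator of $\{\xi:\ip{z}{\xi}\le b\}$ with $b>0$. By \eqref{eq:gap}, $h\ge b$. Every cut is of the form $\xi_j\le0$ with $j\in\{1,2\}$. We identify the outputs of cut steps by the following criterion.
\begin{itemize}
\item[($*$)] Let $y$ satisfy $y_j=0$ and $\ip{z}{y}=b$, and put $z^+=z+x-y$. Suppose that in passing from $z$ to $z^+$, coordinate $j$ increases, coordinate $3-j$ decreases but stays positive, and coordinate $3$ stays zero. Then the cut step returns $y$ and $z^+$, and the new value of $b$ is $\ip{z^+}{y}$.
\end{itemize}
This holds because $z^+$ is a nonnegative combination of $z$ and the $j$th unit vector, the normals of the two halfspaces.

We show by induction that each cycle starts with
\begin{equation}\label{eq:invariant}
x=(p,0,0),\qquad b=\zeta_1p,\qquad0<p\le\tfrac12\eta\zeta_1,\qquad\zeta_1\le2\eta\zeta_2.
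\end{equation}
Start from any such values, with $v=0$ and $\bar x=x+z$. Given \eqref{eq:invariant}, put $t=p/\zeta_1\le\eta/2$ and $\beta=b/\zeta_2\le2\eta p<\zeta_2$. A cycle has three stages.

\emph{Stage 1.} Apply $T_1$ and make a cut step. The cut is $\xi_1\le0$. By ($*$), the output is $(0,\beta,(1-\eta^2)p)$, the vector $z$ changes by $(\eta p,-\beta,0)$, and $b$ becomes $b-\beta^2$. The boundary of the new halfspace meets the first axis at $p':=(b-\beta^2)/(\zeta_1+\eta p)$, and
\[
p\ge p'\ge p\,\frac{1-4\eta^2t}{1+\eta t}\ge(1-\eta^2)p.
\]

\emph{Stage 2.} Project onto the third axis, apply $T_2$, and make a cut step. The query point is $((1-2\eta^2)p,\eta^2p,0)$. Since $k\eta^2=1$, the cut is $\xi_2\le0$. The output is $(p',0,0)$, and $z$ changes by $((1-2\eta^2)p-p',\eta^2p,0)$.

\emph{Stage 3.} Repeat $k$ times: apply $T_3$ and make a cut step. Each time the cut is $\xi_2\le0$, the output is $(p',0,0)$, and $z$ changes by $(-\eta^4p',\eta^2p',0)$.

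Criterion ($*$) applies in Stages 2 and 3 for the following reasons. The point $(p',0,0)$ lies on the boundary of each successive halfspace. The first coordinate of $z$ decreases at each step, and its total decrease $(1+\eta^2)p'-(1-2\eta^2)p$ is at most $3\eta^2p\le\eta p/2$, so it stays positive.

At the end of the cycle, $x=(p',0,0)$ and
\begin{gather*}
\tfrac12\eta p\le\zeta_1^+-\zeta_1\le\eta p,\qquad\zeta_2^+-\zeta_2=-\beta+\eta^2p+p'\ge\tfrac12p,\\
b^+=\zeta_1^+p'\ge b-\beta^2-3\eta^2p^2\ge b(1-7\eta^2t).
\end{gather*}
So \eqref{eq:invariant} is preserved. Furthermore, $\log(b^+/b)\ge-14\eta^2t$ and $\log(\zeta_1^+/\zeta_1)\ge\eta t/4$. Hence $b\zeta_1^{56\eta}$ does not decrease from one cycle to the next. Since $p$ is nonincreasing, $\zeta_1=O(n)$. Thus $\inf_nn^{56\eta}h_n>0$, and it remains to choose $k$ with $56\eta\le\gamma$.
\end{proof}

The slowdown is caused by the outer approximations. With exact projections onto $\{g\le0\}$, the same instance converges linearly by Theorem \ref{thm:smooth} below. The schedule above satisfies Assumption \ref{ass:cover}, but not the ordering rules of \cite{Pan18c}.

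\subsection{Damping restores the rate}

We penalize $z$ by a vanishing quadratic term. This amounts to replacing each $f_i$ by a Moreau envelope, as in smoothing methods \cite{Nes05}. Choosing the parameter requires only a bound on $A$, and no information on the functions or the multipliers.

\begin{alg}[Damped algorithm]\label{alg:damped}
Fix $\mu\ge8A^2$ and let $\varepsilon_n=\mu/(n+\mu)$. Run Algorithm \ref{alg:main} with an unmixed schedule, replacing the update of each selected node $i$ in cycle $n$ by the following, where $\varepsilon=\varepsilon_n$.
\begin{enumerate}
\item If $i\in V_0$, let $\tilde m_i=f_i$. Otherwise form $\tilde m_i$ by \eqref{eq:enlarge} at $q_i=x_i-\varepsilon z_i$.
\item Set $y_i=\prox_{(1+\varepsilon)\tilde m_i}(x_i+z_i)$ and $z_i^+=(x_i+z_i-y_i)/(1+\varepsilon)$.
\item If $i\notin V_0$, form $m_i^+$ from $y_i$ and $z_i^+$ by \eqref{eq:aggregate}.
\end{enumerate}
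\end{alg}

\begin{thm}\label{thm:damped}
Let $(z^*,\lambda)$ be a KKT pair, and let $G_n:=h_n+\frac12\varepsilon_n\|z^n\|^2$ in Algorithm \ref{alg:damped}. Define $\Lambda$ by \eqref{eq:Lambda}, using balls of radius $2\sqrt{2G_1}$. Then for all $n\geq 1$,
\[
h_n\le\frac{(\mu+2)^2G_1}{(n+\mu)^2}+\frac{3\mu Q}{n+\mu},\qquad\text{where }Q:=\tfrac12\|z^*\|^2+\frac{4\Lambda^2}{A^2}.
\]
\end{thm}

\begin{proof}
A node update satisfies $z_i^+\in\partial\tilde m_i(y_i)$ and
\begin{equation}\label{eq:damped}
x_i^+=y_i+\varepsilon z_i^+,\qquad y_i-q_i=(1+\varepsilon)(x_i^+-x_i).
\end{equation}
Thus $x_i^+$ is a subgradient of $\tilde m_i^*+\frac\varepsilon2\|\cdot\|^2$ at $z_i^+$. Adding $\frac\varepsilon2\|\cdot\|^2$ to each conjugate in the proof of Lemma \ref{lem:descent} shows that every step reduces $h+\frac\varepsilon2\|z\|^2$ by at least $\frac12\|x^+-x\|^2$. As $\varepsilon_n\le1$ is decreasing, we get $\sigma_n^2\le2(G_n-G_{n+1})$, and both $\|x-x^*\|$ and $\varepsilon\|z\|$ are always at most $\sqrt{2G_1}$. So all points $q_i,y_i$ lie within $2\sqrt{2G_1}$ of $x_i^*$.

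Let $y_i$ come from the last update of node $i$ in cycle $n$, and write $x,z,\sigma$ for $x^{n+1},z^{n+1},\sigma_n$. Lemma \ref{lem:close} remains valid, and with \eqref{eq:damped} it gives $\|y+\varepsilon z-P_Dx\|\le A\sigma$. For $i\in V_0$ we have $\ell_i(y_i)=f_i(y_i)$. Hence \eqref{eq:ellhat}, Lemma \ref{lem:cut} and \eqref{eq:damped} give $\sum_i[\hat\ell_i(y_i)-\ell_i(y_i)]\le4\Lambda\sigma$. By Lemma \ref{lem:compare},
\[
h_{n+1}\le\tfrac12A^2\sigma^2+A\sigma\|z-z^*\|-\varepsilon\ip{z-z^*}{z}+4\Lambda\sigma.
\]
Now use $2\ip{z-z^*}{z}=\|z-z^*\|^2+\|z\|^2-\|z^*\|^2$ together with
\[
A\sigma\|z-z^*\|\le\frac{A^2\sigma^2}{2\varepsilon}+\frac\varepsilon2\|z-z^*\|^2,\qquad4\Lambda\sigma\le\frac{A^2\sigma^2}{\varepsilon}+\frac{4\varepsilon\Lambda^2}{A^2}.
\]
With $\tau=n+\mu$, this yields
\[
G_{n+1}\le h_{n+1}+\frac\varepsilon2\|z\|^2\le\frac{2A^2\sigma^2}{\varepsilon}+\varepsilon Q\le\frac\tau2(G_n-G_{n+1})+\frac{\mu Q}{\tau}.
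\]
Since $\tau\ge2$, it follows that $(\tau+1)(\tau+2)G_{n+1}\le\tau(\tau+1)G_n+3\mu Q$. Summing over the cycles and using $h_n\le G_n$ gives the result.
\end{proof}

\section{Faster rates for smooth data}

We return to Algorithm \ref{alg:main}. Let $0<\nu\le1$. Call a convex function $\phi$ \emph{$\nu$-smooth} at a point if, near that point, it is finite and has a gradient that is H\"older continuous with exponent $\nu$. There is then $M$ such that, for all $\xi,\xi'$ near the point,
\begin{equation}\label{eq:holder}
\phi(\xi')\le\phi(\xi)+\ip{\nabla\phi(\xi)}{\xi'-\xi}+M\|\xi'-\xi\|^{1+\nu}.
\end{equation}

\begin{assumption}\label{ass:smooth}
A dual solution exists, and each node $i$ satisfies one of the following.
\begin{enumerate}
\item[(a)] $i\in V_0\cup V_4$, and $f_i$ is $\nu$-smooth at $x_i^*$.
\item[(b)] $i\in V_0\cup V_5$, and $f_i=\delta_{\{g_i\le0\}}$, where $g_i$ is convex, $\nu$-smooth at $x_i^*$, and $\inf g_i<0$.
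\item[(c)] $i\in V_0$, and $f_i$ is polyhedral.
\end{enumerate}
\end{assumption}

\begin{lem}\label{lem:EB}
Under Assumption \ref{ass:smooth}, there are $c_1>0$ and $t_0\in(0,1]$ such that every state satisfies
\[
d(z,Z^*)\le c_1\big[h/t+(1+\|z\|)t^\nu\big]\qquad\text{for all }t\in(0,t_0].
\]
\end{lem}

\begin{proof}
Fix $i$. By \eqref{eq:ell} and \eqref{eq:gap},
\begin{equation}\label{eq:epssub}
\ip{z_i}{\xi}\le f_i(x_i^*+\xi)-f_i(x_i^*)+h\qquad\text{for all }\xi\in X_i.
\end{equation}
The set $\partial f_i(x_i^*)$ is a nonempty polyhedron. Let $p$ be the projection of $z_i$ onto it. Suppose that $\Delta:=\|z_i-p\|>0$, and let $u=(z_i-p)/\Delta$. Then $p$ maximizes $\ip{\cdot}{u}$ over $\partial f_i(x_i^*)$. Below, $t$ is smaller than a threshold that does not depend on the state.

In cases (a) and (c), and in case (b) with $g_i(x_i^*)<0$, we have
\[
f_i(x_i^*+tu)-f_i(x_i^*)\le t\ip{p}{u}+Mt^{1+\nu}.
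\]
In case (c) this holds because $f_i(x_i^*+\cdot)-f_i(x_i^*)$ agrees near $0$ with the support function of $\partial f_i(x_i^*)$. So \eqref{eq:epssub} gives $t\Delta\le h+Mt^{1+\nu}$.

In case (b) with $g_i(x_i^*)=0$, we have $s:=\nabla g_i(x_i^*)\ne0$ and $\partial f_i(x_i^*)=\R_+s$. Thus $\ip{s}{u}\le0$ and $\ip{z_i}{u}=\Delta$. The vector $\xi=tu-4Mt^{1+\nu}s/\|s\|^2$ has norm at most $2t$ for small $t$, so \eqref{eq:holder} gives
\[
g_i(x_i^*+\xi)\le-4Mt^{1+\nu}+M(2t)^{1+\nu}\le0.
\]
Now \eqref{eq:epssub} gives $t\Delta\le h+4M\|z_i\|t^{1+\nu}/\|s\|$.

This bounds the distance from $z$ to $\prod_i\partial f_i(x_i^*)$ in the required form. The distance from $z$ to $\bar x-x^*+D^\perp$ is at most $\|x-x^*\|\le\sqrt{2h}\le h/t+t^\nu$. These two polyhedra intersect in $Z^*\ne\emptyset$. By Hoffman's bound \cite{Hof52}, $d(z,Z^*)$ is at most a constant times the sum of the two distances.
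\end{proof}

\begin{thm}\label{thm:smooth}
Suppose that Assumption \ref{ass:smooth} holds, and that the schedule is unmixed or $\{z^n\}$ is bounded. If $\nu=1$, then $h_n$ converges to zero linearly. If $\nu<1$, then $h_n=O(n^{-(1+\nu)/(1-\nu)})$.
\end{thm}

\begin{proof}
We may assume that $h_n>0$ for all $n$. By \eqref{eq:KKT} and Theorem \ref{thm:main} or \ref{thm:poly}, $h_n\to0$. So $\sigma_n\to0$ and $x^{n,w}\to x^*$. Put $\rho_n=1+\|z^n\|$.

Apply Lemma \ref{lem:cycle} with $z^*=P_{Z^*}(z^{n+1})$, which has norm $O(\rho_{n+1})$. For $i\in V_5$, the multiplier $\lambda_i$ is $0$ or $\|z_i^*\|/\|\nabla g_i(x_i^*)\|$, so it is also $O(\rho_{n+1})$. For large $n$, \eqref{eq:holder} gives $g_i(y_i)-\tilde g_i(y_i)\le M\sigma_n^{1+\nu}$. Together with Lemma \ref{lem:close}, this shows that
\[
h_{n+1}\le A\sigma_n\,d(z^{n+1},Z^*)+c_2\rho_{n+1}\sigma_n^{1+\nu}
\]
for a constant $c_2$. In particular $\sigma_n>0$. Use Lemma \ref{lem:EB} with $t=2Ac_1\sigma_n$, and move the resulting term $h_{n+1}/2$ to the left. We obtain $c_3$ and $n_0$ such that
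\begin{equation}\label{eq:smoothkey}
h_{n+1}\le c_3\rho_{n+1}\sigma_n^{1+\nu}\qquad(n\ge n_0).
\end{equation}

Next we show that $\{z^n\}$ is bounded for an unmixed schedule, adapting a summation argument familiar from \cite{AB09}. Fix $J>n_0$, and let $\bar\rho=\max_{n\le J+1}\rho_n$ and $\gamma=\nu/(1+\nu)$. For $n_0\le n\le J$, concavity of $t\mapsto t^\gamma$, \eqref{eq:descent} and \eqref{eq:smoothkey} give
\[
h_{n+1}^\gamma-h_{n+2}^\gamma\ge\frac{\gamma\sigma_{n+1}^2}{2h_{n+1}^{1-\gamma}}\ge\frac{\gamma}{2(c_3\bar\rho)^{1-\gamma}}\,\frac{\sigma_{n+1}^2}{\sigma_n}\ge\frac{\gamma(2\sigma_{n+1}-\sigma_n)}{2(c_3\bar\rho)^{1-\gamma}}.
\]
Summing, $\sum_{n=n_0+1}^{J}\sigma_n\le\sigma_{n_0}+2\gamma^{-1}(c_3\bar\rho)^{1-\gamma}h_1^\gamma$. By \eqref{eq:unmixed}, $\bar\rho\le c_4(1+\bar\rho^{1-\gamma})$ with $c_4$ independent of $J$. Since $\gamma>0$, the sequence $\{\rho_n\}$ is bounded.

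In either case, \eqref{eq:smoothkey} and \eqref{eq:descent} now give $h_n\ge h_{n+1}+\theta h_{n+1}^{2/(1+\nu)}$ for some $\theta>0$ and all $n\ge n_0$. For $\nu=1$ this is linear convergence. For $\nu<1$, apply Lemma \ref{lem:recur} with $r=(1-\nu)/(1+\nu)$.
\end{proof}

For exact projections, rates depending on a H\"older exponent were proved by Wang and Pong \cite{WP23}. They allow more general sets, but require a relative interior condition and a genericity condition. The exponent in Theorem \ref{thm:smooth} cannot be improved.

\begin{example}
Let $0<\nu<1$ and $\X=\R$. Take one proximable node with $f(\xi)=|\xi|^{1+\nu}/(1+\nu)$ and one edge with $H_\alpha=\{0\}$. Start from $z^1=1$, and in each cycle update the edge and then the node. Then $z^{n+1}+(z^{n+1})^{1/\nu}=z^n$. With $r=(1-\nu)/\nu$, the mean value theorem gives $(z^{n+1})^{-r}-(z^n)^{-r}\le r$. By \eqref{eq:gap},
\[
h_n\ge f^*(z^n)\ge\frac{\nu}{1+\nu}(1+rn)^{-(1+\nu)/(1-\nu)}.
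\]
\end{example}

\section{Comparison with earlier numerical experiments}

We report no new computations, but compare our results with those in \cite[Section 5]{Pan18c}. The test problems there are built from a KKT pair, and nodes and edges are updated in separate steps. The second set of experiments combines smooth functions with level sets of smooth functions, and Theorem \ref{thm:smooth} with $\nu=1$ accounts for the linear convergence seen there. The third and fourth sets use nonsmooth level sets, and their observed $O(1/n)$ dual gap matches Theorem \ref{thm:main}.

Those two sets of experiments also suggest $\|x^n-x^*\|^2=O(1/n^2)$. We obtain only $O(1/n)$ for this quantity, and leave that observation open.

\begin{thebibliography}{BHPW24}

\bibitem[AB09]{AB09}
H.~Attouch and J.~Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program. \textbf{116} (2009), 5--16.

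\bibitem[Bac15]{Bac15}
F.~Bach, \emph{Duality between subgradient and conditional gradient methods}, SIAM J. Optim. \textbf{25} (2015), 115--129.

\bibitem[BCRZ03]{BCRZ03}
L.M. Bregman, Y.~Censor, S.~Reich, and Y.~Zepkowitz-Malachi, \emph{Finding the projection of a point onto the intersection of convex sets via projections onto half-spaces}, J. Approx. Theory \textbf{124} (2003), 194--218.

\bibitem[BD86]{BD86}
J.P. Boyle and R.L. Dykstra, \emph{A method for finding projections onto the intersection of convex sets in Hilbert spaces}, Advances in Order Restricted Statistical Inference, Springer, 1986, pp.~28--47.

\bibitem[BHPW24]{BHPW24}
G.~Braun, J.~Halbey, S.~Pokutta, and Z.~Woodstock, \emph{Flexible block-iterative analysis for the Frank-Wolfe algorithm}, arXiv:2409.06931.

\bibitem[BPS15]{BPS15}
A.~Beck, E.~Pauwels, and S.~Sabach, \emph{The cyclic block conditional gradient method for convex optimization problems}, SIAM J. Optim. \textbf{25} (2015), 2024--2049.

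\bibitem[BT13]{BT13}
A.~Beck and L.~Tetruashvili, \emph{On the convergence of block coordinate descent type methods}, SIAM J. Optim. \textbf{23} (2013), 2037--2060.

\bibitem[Com00]{Com00}
P.L. Combettes, \emph{Strong convergence of block-iterative outer approximation methods for convex optimization}, SIAM J. Control Optim. \textbf{38} (2000), 538--565.

\bibitem[DG23]{DG23}
M.~D\'iaz and B.~Grimmer, \emph{Optimal convergence rates for the proximal bundle method}, SIAM J. Optim. \textbf{33} (2023), 424--454.

\bibitem[Dyk83]{Dyk83}
R.L. Dykstra, \emph{An algorithm for restricted least squares regression}, J. Amer. Statist. Assoc. \textbf{78} (1983), 837--842.

\bibitem[Han88]{Han88}
S.P. Han, \emph{A successive projection method}, Math. Programming \textbf{40} (1988), 1--14.

\bibitem[Hau68]{Hau68}
Y.~Haugazeau, \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}, Ph.D. thesis, Universit\'e de Paris, 1968.

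\bibitem[Hof52]{Hof52}
A.J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards \textbf{49} (1952), 263--265.

\bibitem[KM14]{KM14}
E.~Kopeck\'a and V.~M\"uller, \emph{A product of three projections}, Studia Math. \textbf{223} (2014), 175--186.

\bibitem[Lia24]{Lia24}
J.~Liang, \emph{Primal-dual proximal bundle and conditional gradient methods for convex problems}, arXiv:2412.00585.

\bibitem[Nes05]{Nes05}
Yu. Nesterov, \emph{Smooth minimization of non-smooth functions}, Math. Program. \textbf{103} (2005), 127--152.

\bibitem[Pan15]{Pan15}
C.H.J. Pang, \emph{First order constrained optimization algorithms with feasibility updates}, arXiv:1506.08247.

\bibitem[Pan18a]{Pan18a}
C.H.J. Pang, \emph{Subdifferentiable functions and partial data communication in a distributed deterministic asynchronous Dykstra's algorithm}, preprint, 2018.

\bibitem[Pan18b]{Pan18b}
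C.H.J. Pang, \emph{Linear and sublinear convergence rates for a subdifferentiable distributed deterministic asynchronous Dykstra's algorithm}, arXiv:1807.00110.

\bibitem[Pan18c]{Pan18c}
C.H.J. Pang, \emph{Convergence rate of distributed Dykstra's algorithm with sets defined as level sets of convex functions}, arXiv:1809.09512.

\bibitem[Pan18d]{Pan18d}
C.H.J. Pang, \emph{Linear convergence of distributed Dykstra's algorithm for sets under an intersection property}, arXiv:1812.03773.

\bibitem[Pan19]{Pan19}
C.H.J. Pang, \emph{Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting}, SIAM J. Optim. \textbf{29} (2019), 484--510.

\bibitem[Par26]{Par26}
J.~Park, \emph{A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization}, arXiv:2612.49630.

\bibitem[Roc70]{Roc70}
R.T. Rockafellar, \emph{Convex analysis}, Princeton University Press, 1970.

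\bibitem[WP23]{WP23}
X.~Wang and T.K. Pong, \emph{Convergence rate analysis of a Dykstra-type projection algorithm}, arXiv:2301.03026.

\end{thebibliography}

\end{document}
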